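# Sharp Influence Bounds for Outlier-robust Diffusion Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion priors can be paired with a robust loss so that corrupted measurements do not dominate a reconstruction. Yang et al. (2026) proved that the resulting sampler, RDP, has bounded posterior influence for linear inverse problems. Their bound is exponential in the diffusion horizon, quadratic in the Lipschitz constant of the score, and the same for one outlier as for many. We prove bounds that scale with the number of outliers and cover nonlinear measurements. For the exact score of any compactly supported prior, they hold uniformly in the horizon, the stopping time and the smoothness of the score. We then determine the worst-case influence of one outlier among $d_y$ measurements. It is $e^{\Theta(d_y)}$ for convex losses, with an exact constant in the exponent. It is $e^{\Theta(d_y^2)}$ for non-convex losses, including the inverse multi-quadratic loss of RDP. Finally, we remove this amplification by capping the guidance that each measurement can supply. The cap changes the guidance by an arbitrarily small amount along the noised data and reduces the dependence on $d_y$ to a logarithm.

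## 1 Introduction

An inverse problem asks for an unknown $x$ from measurements $y=F(x)+\epsilon$. In a Bayesian inverse problem (BIP), a prior supplies the information that the measurements lack. Diffusion models (Song et al., 2021) provide expressive priors, and diffusion posterior sampling (DPS; Chung et al., 2023) conditions them on $y$ by differentiating a data-fit loss through the denoiser.

A squared loss lets one corrupted measurement exert an unbounded force on this sampler. Robust diffusion posterior sampling (RDP; Yang et al., 2026) uses a weighted loss whose derivative is bounded by a constant $K$. Robustness is measured by the posterior influence function (PIF), which is the KL divergence between the outputs on clean and on corrupted data.

**On the Known Influence Bound.** The main theorem of Yang et al. states that the PIF of RDP is uniformly bounded when $F$ is linear. For an $L_s$-Lipschitz score network run from time $T$ down to time $\delta$, their proof gives

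$$
\mathrm{PIF}_{y_*}(y)\le 2K^2\,d_y\|F\|^2\,(1+L_s)^2\,(T-\delta)\beta_{\max}\,e^{T\beta_{\max}}. \tag{1}
$$

This bound diverges as $T\to\infty$. For a prior on a lower-dimensional set it also diverges as $\delta\to0$, because $L_s$ does. These are the two limits in which the diffusion reproduces its prior. Yang et al. also leave nonlinear $F$ open.

**On Other Analyses of Guided Samplers.** Zheng et al. (2026) design diffusion solvers with the Huber loss and evaluate them empirically. Renaud et al. (2024) study mismatched priors and measurement models for Langevin samplers. Porteous et al. (2026) give a Feynman–Kac formula for the bias of DPS at a fixed measurement, and analyze stopping the guidance at a fixed time. We know of no improvement of (1) and of no corresponding lower bound.

**Contributions.**

- We sharpen (1) under its own hypotheses (Lemma 3.1). We then prove robustness of the unmodified sampler for nonlinear $F$, with constants in which $T$, $\delta$ and $L_s$ do not appear (Theorem 3.2).
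- We show that the exponential growth of these constants in $d_y$ is sharp, and that convexity of the loss decides its rate (Theorem 3.3).
- We introduce capped RDP. It has influence $O(k^2\log d_y)$ under $k$ outliers, for every prior, while staying close to RDP along the noised data (Theorem 3.4).

## 2 Background

This section fixes the measurement model and the sampler.

### 2.1 Bayesian Inverse Problems

The unknown has a prior $\mu$ on a compact convex set $\mathcal X\subset\mathbb R^{d_x}$, and $F=(F_1,\dots,F_{d_y})$ is Lipschitz. The loss is

$$
\ell_y(x)=\sum_{i=1}^{d_y}\rho\big(y_i-F_i(x)\big),\qquad \psi:=\rho',\qquad |\psi|\le K.
$$

Yang et al. take $\rho(r)=w(r)r^2/(2\sigma_y^2)$ with $rw(r)$ and $r^2w'(r)$ bounded, which makes $\psi$ bounded. Their default is the inverse multi-quadratic (IMQ) weight $w(r)=(1+r^2/c^2)^{-1/2}$. A constant temperature can be absorbed into $\rho$.

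### 2.2 Diffusion Models for Inverse Problems

We use the variance-preserving diffusion with schedule $\beta>0$, marginals $p_t$ and $\alpha(t)=\exp(-\int_0^t\beta)$. We run it in the reverse time $u=\int_t^T\beta\in[0,U]$, where $u=U$ corresponds to $t=\delta>0$. Then $d\alpha/du=\alpha$. A score network $s$ defines a denoiser, its Jacobian and the predicted measurements:

$$
m(z,u)=\frac{z+(1-\alpha)s(z,u)}{\sqrt\alpha},\qquad J=\nabla_z m,\qquad \hat y_i=F_i(m),\qquad \nabla\hat y_i=J^\top\nabla F_i(m).
$$

**Posterior Sampling with Robust Guidance.** RDP starts at $z_0\sim\mathcal N(0,I)$ and follows

$$
dz_u=\big(\tfrac12z_u+s+g_y\big)\,du+dW_u,\qquad g_y=\sum_{i=1}^{d_y}\psi(y_i-\hat y_i)\,\nabla\hat y_i. \tag{2}
$$

Write $\mathbb Q_y$ for its path law and $p_\delta(\cdot\mid y)$ for the law of $z_U$. As in Yang et al.,

$$
\mathrm{PIF}_{y_*}(y)=D_{\rm KL}\big(p_\delta(\cdot\mid y_*)\,\|\,p_\delta(\cdot\mid y)\big).
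$$

Throughout, $S=\{i:y_i\ne y_{*,i}\}$ is the set of outliers and $k=|S|$. Our upper bounds allow any $y_*$, so it may contain nominal noise. Taking $k=d_y$ covers every $y$. We study the following question.

> *How far can $k$ outliers move the sampler when nothing is known about the smoothness of the prior, and can this effect be kept small?*

## 3 Method

Section 3.1 reduces the influence to one quantity per measurement. Section 3.2 bounds that quantity and proves the bounds sharp. Section 3.3 modifies the guidance to control it directly. The formal assumptions are in Appendix A and the proofs are in Appendix C.

### 3.1 Stability of the Diffusion Posterior

Define the *clock* of measurement $i$ by

$$
A_i(u)=\int_0^u|\nabla\hat y_i(z_{u'},u')|^2\,du'.
$$

For smooth models this is the quadratic variation of $\hat y_i$. As a function of the path, it does not involve $y$.

**Lemma 3.1.** *Under Assumption A.1,*

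$$
\mathrm{PIF}_{y_*}(y)\le D_{\rm KL}(\mathbb Q_{y_*}\|\mathbb Q_y)\le 2K^2k\sum_{i\in S}\mathbb E_{\mathbb Q_{y_*}}A_i(U).
$$

*If $F$ is linear and $F_S$ consists of its rows in $S$, then also*

$$
\mathrm{PIF}_{y_*}(y)\le 2K^2\,k\|F_S\|^2\,(1+L_s)^2\big(\alpha(T)^{-1}-\alpha(\delta)^{-1}\big).
$$

The second bound never exceeds (1), so the lemma contains the theorem of Yang et al. It follows from their Girsanov argument. The remaining work is to bound the clocks under the *guided* law.

### 3.2 Uniform Robustness of the Diffusion Posterior

Two quantities replace $T$ and $L_s$ (Assumption A.2).

The first is the *measurement radius* $D$. We write $F_i(x)=f_i(G_ix)$, where $f_i$ is 1-Lipschitz and the matrix $G_i$ maps $\mathcal X$ into a ball of radius $D$. Every Lipschitz map has such a representation. For linear $F$, it says that each measurement ranges over an interval of length at most $2D$.

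The second is the *defect* $\varepsilon$, which bounds the drift of the denoiser along the unguided sampler. It need not be small. The exact score of any prior on $\mathcal X$ satisfies both assumptions with $\varepsilon=0$.

**Theorem 3.2.** *Suppose Assumptions A.1 and A.2 hold, and let $\Lambda=d_yKD$. For all $y_*$ and $y$,*

$$
\mathrm{PIF}_{y_*}(y)\le 2k^2K^2D^2\,\mathcal C,
$$

*where $\mathcal C$ may be taken as follows.*

*(a) For every $F$ and $\rho$,*
$$\mathcal C=8(1+\varepsilon+2\varepsilon\Lambda^2)\,e^{\Lambda^2}.$$

*(b) For linear $F$ and convex $\rho$, with $\Delta=\max_{\mathcal X}\ell_{y_*}-\min_{\mathcal X}\ell_{y_*}\le2\Lambda$,*
$$\mathcal C=2(1+2\varepsilon+2\varepsilon\Lambda)\,e^{2\Delta}.$$

*(c) For an exact score and every $F$ and $\rho$, with $\mathrm{SNR}=\alpha/(1-\alpha)$,*
$$\mathcal C=(1+L_s)\log\frac{\mathrm{SNR}(\delta)}{\mathrm{SNR}(T)}.$$

Part (c) is the useful bound for smooth priors. It is linear in the horizon and in $L_s$, and has no factor $d_y$. Parts (a) and (b) are uniform over priors. They are proved for path laws, so for exact scores they pass by monotone convergence to the sampler on $(0,T]$, without early stopping.

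For comparison, the exact generalized posterior, proportional to $e^{-\ell_y}\mu$, satisfies

$$
\mathrm{PIF}_{y_*}(y)\le\min\{2k^2K^2D^2,\;4kKD\}. \tag{3}
$$

Indeed, $\ell_y-\ell_{y_*}$ oscillates by at most $4kKD$ on $\mathcal X$. This gives the second bound directly and the first by Hoeffding's lemma. Thus $\mathcal C$ measures an amplification caused by the sampler. The next theorem shows that the amplification occurs.

Let $\mathcal W_n(D)$ be the supremum of $\mathrm{PIF}_{y_*}(y)$ over the following instances:

- $F$ is linear with $d_y=n$, and $k=1$;
- the prior is compactly supported, the score is exact, $\beta\equiv1$ and $0<\delta<T<\infty$;
- $y_*=Fx_*$ for some $x_*$ in the support, and $\|Fx-y_*\|_\infty\le D$ on the support.

**Theorem 3.3.** *Fix an even $\rho\in C^1$ with $\rho(0)=0$ and $0<\psi\le K$ on $(0,\infty)$. The following hold as $n\to\infty$.*

*(a) If $\rho$ is convex, then for every $D>0$,*
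$$\log\mathcal W_n(D)=2n\rho(D)+O(\log n).$$

*(b) If $\rho\in C^2$ is not convex, then for every sufficiently large $D$,*
$$\log\mathcal W_n(D)=\Theta(n^2).$$
*For the IMQ loss, $D\ge3c$ suffices.*

*The lower bounds use finitely supported priors in dimension at most three, with $\mu(Fx=y_*)\ge\frac12$.*

In these examples the clean measurements hold the denoised estimate near $y_*$, which can keep the sampler undecided between modes for a very long time. The outlier biases each intermediate decision slightly, and an unmeasured coordinate of the output records all of them.

**Choice of $w$.** The conditions of Yang et al. do not distinguish convex from non-convex losses, but Theorem 3.3 does. The Huber loss falls under (a). The IMQ loss is concave for $r>\sqrt2c$ and falls under (b). If the IMQ weights are held fixed during differentiation, then $\psi(r)=rw(r)/\sigma_y^2$ is increasing. This change lowers the worst case from $e^{\Theta(d_y^2)}$ to $e^{\Theta(d_y)}$.

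### 3.3 Capped Robust Diffusion Posterior

No loss in Theorem 3.3 avoids exponential amplification. We therefore let the weight depend on the clock as well as on the residual. *Capped RDP* with budget $B$ is (2) with the guidance

$$
g_y^B=\sum_{i=1}^{d_y}\mathbf 1\{A_i(u)<B\}\,\psi(y_i-\hat y_i)\,\nabla\hat y_i .
$$

Write $\mathbb Q^B_y$ for its path law. The rule is a continuous-time form of the individual Rényi filter of Feldman and Zrnic (2021). What is specific to diffusion priors is that a logarithmic budget suffices.

Let $\mathbb P^*$ be the law of the noising process started from $\mu$ and read in reverse time. Given any joint law of $(x,y)$ with $x\sim\mu$, let $\mathbb P_y^*$ be the same law started from the true posterior.

**Theorem 3.4.** *Suppose Assumption A.1 holds.*

*(a) For every $B>0$ and $\gamma\ge1$, the Rényi divergence satisfies*
$$D_\gamma(\mathbb Q^B_{y_*}\|\mathbb Q^B_y)\le2\gamma k^2K^2B.$$

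*(b) Suppose the score is exact and the measurement radius is $D$. Let $\eta\in(0,1)$ and $B=4D^2\log(2(d_y+\Lambda)/\eta)$. Then capped RDP satisfies*

$$
\mathrm{PIF}_{y_*}(y)\le8k^2K^2D^2\log\frac{2(d_y+\Lambda)}{\eta}\quad\text{for all }y_*,y, \tag{4}
$$

$$
\mathbb E_{\mathbb P^*}\int_0^U\sup_y|g_y^B-g_y|^2\,du\le\eta^2, \tag{5}
$$

$$
\mathbb E_y\,\mathrm{TV}(\mathbb P_y^*,\mathbb Q_y^B)\le\mathbb E_y\,\mathrm{TV}(\mathbb P_y^*,\mathbb Q_y)+\eta. \tag{6}
$$

Bound (4) is within a logarithm of the first term of (3), for every prior and every loss with bounded derivative.

**Performance on well-specified measurements.** By (5), the cap changes the guidance by at most $\eta$ in the norm used to measure score error. By (6), it adds at most $\eta$ to the average pathwise sampling error. For a learned network, one can set $B$ just above the largest clock on $N$ independent held-out noising paths. By exchangeability, a new path reaches $B$ with probability at most $1/(N+1)$. The proof of (6) then applies with this value of $\eta$, on average over the held-out paths.

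**Adaptive thresholds.** The experiments of Yang et al. set $c$ to a quantile of the absolute residuals, say the $j$th smallest. Their theorem does not cover this choice. Suppose Assumption A.2 holds and $k\le d_y-j$. Then, under both $y_*$ and $y$,

$$c\le\bar r:=\sup_{x\in\mathcal X}\|y_*-F(x)\|_\infty.$$

With $c$ held fixed during differentiation, the IMQ derivative is at most $c/\sigma_y^2$ in absolute value (set it to zero when $c=0$). The proofs of Theorems 3.2(a), 3.2(c) and 3.4(a) need only bounded adapted coefficients. They therefore apply with $K=\bar r/\sigma_y^2$ and with $d_y$ in place of $k$.

## 4 Examples

Take $\mathcal X=[-1,1]^{d_x}$. Inpainting has $D=1$, and so does deblurring with a nonnegative kernel of unit mass. In Fourier phase retrieval, $G_i$ has two rows and $f_i$ is the Euclidean norm. A unitary transform gives $D\le\sqrt{d_x}$.

The table evaluates the bounds for one outlier in inpainting. The schedule is linear from $0.1$ to $20$, with $T=1$ and $\delta=10^{-3}$.

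| Result | Setting | Bound on $\mathrm{PIF}/(2K^2)$ |
|---|---|---|
| Yang et al. (2026) | RDP, Lipschitz network | $9.7\times10^9\,d_y(1+L_s)^2$ |
| Lemma 3.1 | RDP, Lipschitz network | $2.4\times10^4\,(1+L_s)^2$ |
| Theorem 3.2(c) | RDP, exact score | $20\,(1+L_s)$ |
| Theorem 3.4 | capped RDP | $4\log(2d_y(1+K)/\eta)$ |

## 5 Conclusion

RDP has bounded influence for nonlinear measurements, and with exact scores this holds uniformly over priors, horizons and stopping times. The best uniform bound is $e^{\Theta(d_y)}$ for convex losses and $e^{\Theta(d_y^2)}$ for non-convex ones. Capping the clocks reduces this to a logarithm.

**Limitations.** The results concern the continuous-time sampler, and we report no experiments. For learned networks, Theorem 3.2 needs Assumption A.2, which Yang et al. do not impose; Lemma 3.1 and Theorem 3.4(a) do not need it. The priors in Theorem 3.3 have widely separated scales and are not meant to model images. Computing the clocks requires row norms of a Jacobian, and we do not analyze cheaper estimates. Capping does not remove the bias of DPS.

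## References

- P. Barrieu and N. El Karoui. Monotone stability of quadratic semimartingales with applications to unbounded general quadratic BSDEs. *Ann. Probab.* 41, 2013.
- H. Chung, J. Kim, M. McCann, M. Klasky and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.
- G. Daras, Y. Dagan, A. Dimakis and C. Daskalakis. Consistent diffusion models: Mitigating sampling drift by learning to be consistent. *NeurIPS*, 2023.
- M. do Carmo. *Differential Geometry of Curves and Surfaces*. Prentice-Hall, 1976.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- U. Haussmann and E. Pardoux. Time reversal of diffusions. *Ann. Probab.* 14, 1986.
- N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.
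- M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. *Ann. Probab.* 28, 2000.
- R. Kohn and S. Serfaty. A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.* 59, 2006.
- W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai and M. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538, 2026.
- M. Renaud, J. Liu, V. De Bortoli, A. Almansa and U. Kamilov. Plug-and-play posterior sampling under mismatched measurement and prior models. *ICLR*, 2024.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Y. Yang, X. Cheng, Y. He, K. Li, W. Yuan and Z. Sun. Outlier-robust diffusion posterior sampling for Bayesian inverse problems. arXiv:2602.02045, 2026.
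- Y. Zheng, J. Liu, T. Pang, W. Li and Z. Liu. Outlier-robust diffusion solvers for inverse problems. arXiv:2605.09477, 2026.

## A Notation and Assumptions

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms. The path law of (2) without guidance is $\mathbb P$, and $M_u=m(z_u,u)$. Time integrals without limits are over $[0,U]$.

**Assumption A.1 (Regularity).** The network $s$ is Borel and $C^1$ in $z$, with $s(0,\cdot)$ bounded and $\|\nabla_zs\|\le L_s<\infty$ on $[0,U]$. Each $F_i$ is Lipschitz, with a fixed bounded Borel version of its gradient. The loss $\rho$ is $C^1$, and $|\psi|\le K$.

**Assumption A.2 (Radius and defect).** We have $F_i(x)=f_i(G_ix)$ with $f_i$ 1-Lipschitz, and $\nabla F_i=G_i^\top\nabla f_i$ with $|\nabla f_i|\le1$. There are centers $o_i$ such that $|G_ix-o_i|\le D$ on $\mathcal X$. The denoiser takes values in $\mathcal X$ and is $C^{2,1}$ in $(z,u)$. The field

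$$
\zeta=\partial_um+J\big(\tfrac12z+s\big)+\tfrac12\Delta_zm
$$

satisfies $\int\sup_z|G_i\zeta(z,u)|\,du\le\varepsilon D$ for every $i$.

## B Preliminaries

**Girsanov's theorem.** Let $g$ and $g'$ be bounded, progressively measurable guidance terms. Then (2) has unique weak solutions $\mathbb Q$ and $\mathbb Q'$ for them. If $W'$ is the driving Brownian motion under $\mathbb Q'$, then

$$
\log\frac{d\mathbb Q}{d\mathbb Q'}=\int(g-g')\cdot dW'-\frac12\int|g-g'|^2du,\qquad
D_{\rm KL}(\mathbb Q\|\mathbb Q')=\frac12\mathbb E_{\mathbb Q}\int|g-g'|^2du. \tag{7}
$$

Assumption A.1 gives $\|J\|\le(1+L_s)/\sqrt\alpha$. Hence every guidance term below is bounded, and every stochastic integral below is a true martingale.

**Proposition B.1 (Exact scores).** *Let $s=\nabla\log p_t$ for a prior $\mu$ on $\mathcal X$. Then*

$$
m=\mathbb E[x\mid z]\in\mathcal X,\qquad J=\frac{\sqrt\alpha}{1-\alpha}\operatorname{Cov}(x\mid z),\qquad\zeta=0.
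$$

*In particular, $L_s<\infty$ whenever $\delta>0$.*

*Proof.* The first two identities are Tweedie's formulas, obtained by differentiating the Gaussian kernel. Write $p=p_t$. Both $p$ and the coordinates of $pm$ are mixtures of that kernel, so they solve

$$-\partial_uf=\tfrac12\nabla\cdot(zf)+\tfrac12\Delta_zf.$$

Subtracting $m$ times the equation for $p$ from the equation for $pm$ gives

$$-p\,\partial_um=\tfrac12pJz+J\nabla p+\tfrac12p\,\Delta_zm.$$

Dividing by $p$ gives $\zeta=0$. ∎

The identity $\zeta=0$ is the known martingale property of the denoiser (Eldan, 2013; Daras et al., 2023). We also use time reversal (Haussmann and Pardoux, 1986): $\mathbb P^*$ solves (2) with the exact score, no guidance and initial law $p_T$.

## C Proof of Main Results

### C.1 Proof of Lemma 3.1

The first inequality is data processing. At every $(z,u)$,

$$g_{y_*}-g_y=\sum_{i\in S}a_i\nabla\hat y_i\quad\text{with }|a_i|\le2K.$$

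Its squared norm is at most $4K^2k\sum_{i\in S}|\nabla\hat y_i|^2$, and (7) gives the first claim. For linear $F$, the difference equals $J^\top F_S^\top a$. Its squared norm is then at most $4K^2k\|F_S\|^2(1+L_s)^2/\alpha$. Finally, $\int\alpha^{-1}du=\alpha(T)^{-1}-\alpha(\delta)^{-1}$. ∎

### C.2 Proof of Theorem 3.2

We use exponential test functions, a standard device for quadratic backward SDEs and BMO martingales (Kazamaki, 1994; Kobylanski, 2000; Barrieu and El Karoui, 2013).

Work under $\mathbb Q_{y_*}$, and set

$$g=g_{y_*},\qquad H=\tfrac12\mathbb E\int|g|^2du=D_{\rm KL}(\mathbb Q_{y_*}\|\mathbb P).$$

Let $V_i=G_iM-o_i$ and $\Gamma_i=G_iJ$. Itô's formula and Assumption A.2 give

$$
dV_i=G_i\zeta\,du+\Gamma_i(g\,du+dW),\qquad|V_i|\le D,\qquad|\nabla\hat y_i|\le\|\Gamma_i\|_{\rm F}.
$$

**Step 1: $H$ controls every clock.** The drift of $|V_i|^2$ is

$$
\|\Gamma_i\|_{\rm F}^2+2V_i\cdot\Gamma_ig+2V_i\cdot G_i\zeta\ \ge\ \tfrac12\|\Gamma_i\|_{\rm F}^2-2D^2|g|^2-2D|G_i\zeta|.
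$$

The expected increment of $|V_i|^2$ is at most $D^2$. Therefore

$$
\mathbb EA_i(U)\le\mathbb E\int\|\Gamma_i\|_{\rm F}^2\,du\le2D^2(1+2\varepsilon+4H).
$$

By Lemma 3.1, we may take $\mathcal C=2(1+2\varepsilon+4H)$.

**Step 2: general losses.** Set

$$\vartheta=d_yK^2,\qquad \Phi=\exp\Big(\vartheta\sum_i|V_i|^2\Big),\qquad b=\vartheta\sum_i\Gamma_i^\top V_i.$$

Then $1\le\Phi\le e^{\Lambda^2}$, and the drift of $\Phi$ is

$$
\Phi\Big[\vartheta\sum_i\|\Gamma_i\|_{\rm F}^2+2b\cdot g+2|b|^2+2\vartheta\sum_iV_i\cdot G_i\zeta\Big].
$$

By Cauchy–Schwarz, the first term in brackets is at least $|g|^2$. Completing the square gives $2b\cdot g+2|b|^2\ge-\frac12|g|^2$. The last term, multiplied by $\Phi$, has a time integral of absolute value at most $2\varepsilon\Lambda^2e^{\Lambda^2}$. Taking expectations gives

$$
H\le(1+2\varepsilon\Lambda^2)e^{\Lambda^2}-1. \tag{8}
$$

Together with Step 1, this proves (a).

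**Step 3: convex losses.** Here $\ell=\ell_{y_*}-\min_{\mathcal X}\ell_{y_*}$ is convex and $C^1$. The continuous process

$$C_u=\ell(M_u)-\ell(M_0)-\int_0^u\nabla\ell(M)\cdot dM$$

is nondecreasing. To see this, sum the inequality $\ell(x')-\ell(x)\ge\nabla\ell(x)\cdot(x'-x)$ along partitions with mesh tending to zero. Since $J^\top\nabla\ell(M)=-g$,

$$
d\ell(M)=\big(\nabla\ell(M)\cdot\zeta-|g|^2\big)du-g\cdot dW+dC,\qquad\int|\nabla\ell(M)\cdot\zeta|\,du\le\varepsilon\Lambda.
$$

Let $\phi(a)=\frac14(e^{2a}-1-2a)$. On $[0,\Delta]$ it satisfies $\phi\ge0$, $0\le\phi'\le\frac12e^{2\Delta}$ and $\frac12\phi''-\phi'=\frac12$. Itô's formula for $\phi(\ell(M))$ gives

$$\phi(\Delta)\ge H-\tfrac12\varepsilon\Lambda e^{2\Delta}.$$

Thus $1+4H\le(1+2\varepsilon\Lambda)e^{2\Delta}$. Together with Step 1, this proves (b).

**Step 4: exact scores.** By Proposition B.1, $J$ is symmetric and positive semidefinite. For $v=\nabla F_i(m)$, we have $v^\top\operatorname{Cov}(x\mid z)v\le D^2$. Hence

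$$
|\nabla\hat y_i|^2=|Jv|^2\le\|J\|\,v^\top Jv\le\frac{(1+L_s)D^2}{1-\alpha}.
$$

Since $d\log\mathrm{SNR}/du=1/(1-\alpha)$, integration and Lemma 3.1 prove (c). ∎

### C.3 Proof of Theorem 3.3

For the upper bounds, let $\mathcal X$ be the convex hull of the support. Apply Theorem 3.2 with $\varepsilon=0$, $k=1$ and $\Delta\le n\rho(D)$.

For the lower bounds, we first show that RDP can simulate a controlled random walk. We then choose the control so that the walk is trapped. The controller picks a line but not the direction along it, as in the game studied by Kohn and Serfaty (2006). Here the direction is random.

#### Embedding a walk in a prior

A *walk* of step $h$ and depth $N$ assigns a position $\xi_\pi\in[-D,D]^q$ to every word $\pi\in\{\pm1\}^j$, $0\le j\le N$. For $j<N$ we require

$$\xi_{\pi\pm}=\xi_\pi\pm hv_\pi.$$

Either $v_\pi$ is a unit vector, and $\pi$ is *active*, or $v$ vanishes on $\pi$ and all its extensions, and $\pi$ is *stopped*.

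For $L\in C^1(\mathbb R^q)$, grow a random word from the empty word until it is stopped or has length $N$. An active word with position $\xi$ and direction $v$ receives the letter $+$ with probability

$$
p_L(\xi,v)=\frac{\int_{-h}^0e^{2L(\xi+av)}da}{\int_{-h}^he^{2L(\xi+av)}da}. \tag{9}
$$

Let $\nu_L$ be the law of the final word.

**Lemma C.1.** *Fix a walk and a matrix $F_0\in\mathbb R^{n\times q}$, and put $L_y(\xi)=\sum_i\rho(y_i-(F_0\xi)_i)$. For $R>1$, let the prior be the law of*

$$
X(\omega)=\Big(\sum_{j=1}^NR^{2(N+1-j)}\omega_j,\ \xi_\omega\Big)\in\mathbb R^{1+q},\qquad\omega\text{ uniform on }\{\pm1\}^N.
$$

*Use the exact score and $F=(0,F_0)$. Choose $T$ and $\delta$ so that $\varsigma=\sqrt{(1-\alpha)/\alpha}$ is at least $R^{2N+1}$ at the start and at most $R$ at the end. Then, for fixed $y_*$ and $y$,*

$$
\liminf_{R\to\infty}\mathrm{PIF}_{y_*}(y)\ge D_{\rm KL}(\nu_{L_{y_*}}\|\nu_{L_y}).
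$$

*Proof.* All limits are as $R\to\infty$. Fix any measurement $y$ and write $L=L_y$. We construct a function of $z_U$, not depending on $y$, whose law under $\mathbb Q_y$ tends to $\nu_L$. The lemma then follows from data processing and lower semicontinuity of the KL divergence.

**Step 1: negligible events transfer.** The laws $\mathbb P^*$ and $\mathbb P$ differ only in their initial distributions. Since $\sqrt{\alpha(T)}\max_\omega|X(\omega)|\to0$ and $\alpha(T)\to0$, we have $\mathrm{TV}(\mathbb P^*,\mathbb P)\to0$.

The measurement radius does not depend on $R$, so (8) bounds $D_{\rm KL}(\mathbb Q_y\|\mathbb P)$ uniformly in $R$. For every event $E$,

$$\mathbb Q_y(E)\log\frac1{\mathbb P(E)}\le D_{\rm KL}(\mathbb Q_y\|\mathbb P)+\log2.$$

Thus a path functional that tends to zero in probability under $\mathbb P^*$ does so under $\mathbb P$. One that does so under $\mathbb P$ also does so under $\mathbb Q_y$.

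**Step 2: the letters are revealed one at a time.** Define $u_0<\dots<u_N$ by $\varsigma(u_j)=R^{2(N-j)+1}$. Under the noising process, $z_u/\sqrt\alpha=X(\omega)+\varsigma Z$ with $Z$ standard Gaussian. The posterior log-odds of another word $\omega'$ against $\omega$ equal

$$d\cdot Z-\tfrac12|d|^2,\qquad d=\frac{X(\omega')-X(\omega)}{\varsigma}.$$

If the words first differ at letter $i$, then $|d|=(2+o(1))R^{2(j-i)+1}$ at time $u_j$. This tends to infinity for $i\le j$ and to zero for $i>j$. So the posterior at time $u_j$ tends in probability to the uniform law on the extensions of $\omega_1\cdots\omega_j$. Their mean position is $\xi_{\omega_1\cdots\omega_j}$. At time $U$, the posterior concentrates on $\omega$.

Let $\hat\omega_j$ be the $j$th letter of the most probable word given $z_{u_j}$, with ties broken by a fixed rule. Let $Y_u$ be the last $q$ coordinates of $M_u$. We have shown that

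$$
Y_{u_j}-\xi_{\hat\omega_1\cdots\hat\omega_j}\to0\quad\text{in probability},\qquad0\le j\le N. \tag{10}
$$

Also, with probability tending to one, $\hat\omega$ equals the most probable word given $z_U$. By Step 1, both statements hold under $\mathbb P$ and $\mathbb Q_y$.

**Step 3: each stage moves along a line.** Fix an active word $\pi$ of length $j$, with position $\xi$ and direction $v$. Set

$$E_\pi=\{\hat\omega_1\cdots\hat\omega_j=\pi\},\qquad\Pi=I-vv^\top,\qquad\bar Y=Y-\Pi(Y-\xi).$$

The event $E_\pi$ is determined by time $u_j$. Let $\Gamma$ be the last $q$ rows of $J$.

Under $\mathbb P$ we have $dY=\Gamma\,dW$, so $\mathbb E_{\mathbb P}\int\|\Gamma\|_{\rm F}^2du\le qD^2$. On $[u_j,u_{j+1}]$, the process $\mathbf 1_{E_\pi}\Pi(Y-\xi)$ is a uniformly bounded martingale. By (10), its terminal value tends to zero in $L^2$. Doob's inequality and the Itô isometry give, in $\mathbb P$-probability,

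$$
\mathbf 1_{E_\pi}\sup_{[u_j,u_{j+1}]}|Y-\bar Y|\to0,\qquad\mathbf 1_{E_\pi}\int_{u_j}^{u_{j+1}}\|\Pi\Gamma\|_{\rm F}^2\,du\to0. \tag{11}
$$

**Step 4: transition probabilities.** Under $\mathbb Q_y$,

$$dY=-\Gamma\Gamma^\top\nabla L(Y)\,du+\Gamma\,dW.$$

Define the scale function $\mathcal S(a)=\int_0^ae^{2L(\xi+a'v)}da'$, and let $\Psi(Y)=\mathcal S(v\cdot(Y-\xi))$. The drift of $\Psi(Y)$ is

$$
b_u=\mathcal S'\big(v\cdot(Y-\xi)\big)\;v^\top\Gamma\Gamma^\top\Big[vv^\top\big(\nabla L(\bar Y)-\nabla L(Y)\big)-\Pi\nabla L(Y)\Big].
$$

Let $\mathcal I=\mathbf 1_{E_\pi}\int_{u_j}^{u_{j+1}}|b_u|\,du$. By (11), Cauchy–Schwarz and uniform continuity of $\nabla L$ on compact sets, $\mathcal I\to0$ in $\mathbb P$-probability. By Step 1, the same holds under $\mathbb Q_y$.

For $\eta>0$, stop when $\int_{u_j}^u|b|$ reaches $\eta$. Optional stopping gives

$$
\Big|\mathbb E_{\mathbb Q_y}\mathbf 1_{E_\pi}\big(\Psi(Y_{u_{j+1}})-\Psi(Y_{u_j})\big)\Big|\le\eta+2\,\mathbb Q_y(\mathcal I\ge\eta)\sup_{[-D,D]^q}|\Psi|.
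$$

The left side therefore tends to zero. Since $\Psi(\xi)=0$, (10) yields

$$\mathbb Q_y(E_{\pi+})\,\mathcal S(h)+\mathbb Q_y(E_{\pi-})\,\mathcal S(-h)\to0.$$

Equivalently, $\mathbb Q_y(E_{\pi+})-p_L(\xi,v)\,\mathbb Q_y(E_\pi)\to0$.

By induction on $j$, the law of $\hat\omega$, cut at its first stopped prefix, tends to $\nu_L$. By Step 2, the same is true of the most probable word given $z_U$, cut in the same way. ∎

#### From a trapped walk to large influence

From now on, $q\in\{1,2\}$ and $\lambda=\lfloor n/q\rfloor$. Let $F_0$ measure each coordinate $\lambda$ times, with one zero row if needed. For $y_*=0$, the loss is

$$L(\xi)=\lambda\sum_{i=1}^q\rho(\xi_i).$$

Put $\kappa=\min_{[D,2D]}\psi>0$. For a unit vector $v$, define

$$
\mathcal L_v\Phi=\tfrac12v^\top\nabla^2\Phi\,v-(v\cdot\nabla L)(v\cdot\nabla\Phi).
$$

**Lemma C.2.** *Let $\Omega\ni0$ be open, with closure in $(-D,D)^q$. Let $\Phi\in C^2(\mathbb R^q)$ and $C,\gamma>0$. Suppose every $\xi\in\Omega$ satisfies at least one of the following:*

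*(i) $\mathcal L_{e_1}\Phi(\xi)\le C$;*

*(ii) $\mathcal L_v\Phi(\xi)\le-\gamma$ for some unit vector $v$.*

*Then, with $G=\min_{\partial\Omega}\Phi-\Phi(0)$, we have $\mathcal W_n(D)\ge\kappa^2G/(8C)$.*

*Proof.* Take $h$ small. Start the walk at $he_1$ with direction $e_1$, and stop the word "$-$", whose position is $0$. The prior of Lemma C.1 then has $\mu(Fx=0)\ge\frac12$.

On the other branch, continue until the walk leaves $\Omega$. Use the direction $e_1$ at points satisfying (i), and a direction from (ii) elsewhere. For small $h$, all positions lie in $[-D,D]^q$.

Expanding (9) gives, uniformly in $\xi$ and $v$,

$$p_L(\xi,v)=\tfrac12-\tfrac h2\,v\cdot\nabla L(\xi)+o(h). \tag{12}$$

So the expected increment of $\Phi$ in one step is $h^2(\mathcal L_v\Phi+o(1))$. It is at most $h^2(C+o(1))$ at points of type (i), and it is negative elsewhere.

Consider the walk from $2he_1$ without a depth limit. At each step, one of the two moves raises $|\xi|^2$ by at least $h^2$, and each move has probability at least $\frac14$. Its exit time therefore has finite mean. Let $\mathcal N$ count its steps of type (i). Optional stopping gives

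$$G-o(1)\le h^2\big(C+o(1)\big)\,\mathbb E\mathcal N. \tag{13}$$

Let $y^\pm$ replace one measurement of $\xi_1$ by $\pm2D$, and let $L^\pm$ be the corresponding losses. Then

$$\partial_1(L-L^\pm)(\xi)=\psi(\xi_1)-\psi(\xi_1\mp2D).$$

This has absolute value at least $\kappa$ for the upper sign when $\xi_1\ge0$, and for the lower sign when $\xi_1\le0$. By (12) and Pinsker's inequality, the two Bernoulli divergences at a step of type (i) sum to at least $h^2(\kappa^2/2-o(1))$.

The first step reaches $2he_1$ with probability $\frac12-o(1)$. The chain rule and monotone convergence give

$$
\lim_{N\to\infty}\sum_\pm D_{\rm KL}(\nu_L\|\nu_{L^\pm})\ge\big(\tfrac14\kappa^2-o(1)\big)\,h^2\,\mathbb E\mathcal N.
$$

By Lemma C.1, the left side is at most $2\mathcal W_n(D)$. Use (13) and let $h\to0$. ∎

#### The lower bound in (a)

Take $q=1$, $n>3/D$ and $\Omega=(-D+1/n,\,D-1/n)$. The function

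$$\Phi(\xi)=2\int_0^\xi\!\int_0^ae^{2L(a)-2L(b)}\,db\,da$$

is even, vanishes at $0$ and satisfies $\mathcal L_{e_1}\Phi=1$. For $a\in[D-2/n,D-1/n]$ and $b\in[0,1/n]$, we have $L(a)\ge n\rho(D)-2K$ and $L(b)\le K$. Restricting the integral to these ranges and applying Lemma C.2 gives

$$\mathcal W_n(D)\ge\frac{\kappa^2e^{-6K}}{4n^2}\,e^{2n\rho(D)}.$$

#### The lower bound in (b)

Take $q=2$ and $L_0(\xi)=\rho(\xi_1)+\rho(\xi_2)$, so that $L=\lambda L_0$. We have $\xi\cdot\nabla L_0>0$ away from the origin. Thus, for $0<l<\sup\rho$, the level set $\Sigma_l=\{L_0=l\}$ is a simple closed $C^2$ curve, regularly parametrized by the polar angle. Let $t_0$ denote a unit vector perpendicular to $\nabla L_0$.

**Step 1: a level curve with a concave arc.** We claim that for some such $l$, we have $t_0^\top\nabla^2L_0\,t_0<0$ on an open arc of $\Sigma_l$.

If $\rho$ is unbounded, choose $b>0$ with $\rho''(b)<0$ and set $l=2\rho(b)$. The Hessian at $(b,b)$ is $\rho''(b)I$, which proves the claim.

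If $\rho$ is bounded, choose $b>0$ with $2\rho(b)>\sup\rho$ and set $l=\rho(2b)$. The set $\{L_0\le l\}$ contains $(2b,0)$ and $(0,2b)$ but not their midpoint. A simple closed regular curve whose curvature has one sign bounds a convex set (do Carmo, 1976, §5-7). The claim follows in this case too.

Fix any $D$ with $\rho(D)>l$. For IMQ, $\rho''(r)$ has the sign of $2c^2-r^2$, and $2\rho(3c/2)<\rho(3c)$. So $b=3c/2$ works for every $D\ge3c$.

**Step 2: perturbing the curve.** Choose a smooth function of the polar angle whose derivative vanishes only inside the concave arc. Cut it off away from $\Sigma_l$ to obtain $f\in C_c^\infty(\mathbb R^2\setminus\{0\})$. There are a constant $c_0>0$ and a compact neighborhood $\mathcal U\not\ni0$ of $\Sigma_l$ on which

$$\max\big\{|\det(\nabla f,\nabla L_0)|,\ -t_0^\top\nabla^2L_0\,t_0\big\}\ge c_0.$$

Set

$$V=L_0+\eta f,\qquad\Omega=\{V<l\},\qquad\mathcal B=\{l-\eta\le V\le l\},$$

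and let $t$ denote a unit vector perpendicular to $\nabla V$. Fix $\eta\in(0,l)$ small enough that:

- $\overline\Omega\subset(-D,D)^2$ and $\mathcal B\subset\mathcal U$;
- $\nabla V\ne0$ on $\mathcal U$;
- $|t^\top\nabla^2V\,t-t_0^\top\nabla^2L_0\,t_0|<c_0$ on $\mathcal U$.

We have $|t\cdot\nabla L_0|=\eta\,|\det(\nabla f,\nabla L_0)|/|\nabla V|$. Hence at each point of $\mathcal B$, either $t\cdot\nabla L_0\ne0$ or $t^\top\nabla^2V\,t<0$. In particular, $(t\cdot\nabla L_0)^2$ has a positive lower bound on the compact subset of $\mathcal B$ where $t^\top\nabla^2V\,t\ge0$. So there are $\vartheta,\gamma>0$, independent of $\lambda$, such that

$$
\vartheta\,t^\top\nabla^2V\,t-(t\cdot\nabla L_0)^2\le-4\gamma\quad\text{on }\mathcal B. \tag{14}
$$

**Step 3: the trap.** Let $\Phi=\exp\big(\vartheta\lambda^2(V-l+\eta)\big)$. On $\mathcal B$, choose a unit vector $v$ perpendicular to $\vartheta\lambda\nabla V-\nabla L_0$. Then $\vartheta\lambda^2\,v\cdot\nabla V=\lambda\,v\cdot\nabla L_0$, and substitution gives

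$$
\mathcal L_v\Phi=\frac{\lambda^2\Phi}{2}\Big[\vartheta\,v^\top\nabla^2V\,v-(v\cdot\nabla L_0)^2\Big].
$$

As $\lambda\to\infty$, $v\to\pm t$ uniformly on $\mathcal B$. Since $\Phi\ge1$ there, (14) gives $\mathcal L_v\Phi\le-\gamma$ for all large $\lambda$.

On $\Omega\setminus\mathcal B$ we have $\Phi\le1$, so $\mathcal L_{e_1}\Phi\le C_0\lambda^4$ with $C_0$ independent of $\lambda$. Finally, $\Phi(0)\le1$ and $\Phi=e^{\vartheta\eta\lambda^2}$ on $\partial\Omega$. Lemma C.2 gives

$$\mathcal W_n(D)\ge\frac{\kappa^2}{8C_0\lambda^4}\big(e^{\vartheta\eta\lambda^2}-1\big),\qquad\lambda=\lfloor n/2\rfloor.$$

This completes the proof of Theorem 3.3. ∎

### C.4 Proof of Theorem 3.4

**Part (a).** On every path,

$$\int\mathbf 1\{A_i(u)<B\}\,|\nabla\hat y_i|^2du=\min\{A_i(U),B\}.$$

The clocks do not involve $y$, so the terms outside $S$ cancel in $g_{y_*}^B-g_y^B$. Minkowski's inequality gives, on every path,

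$$\int|g_{y_*}^B-g_y^B|^2du\le4k^2K^2B.$$

For $\gamma=1$, the claim follows from (7). For $\gamma>1$, let $Z$ be the stochastic integral in (7). Then

$$
\Big(\frac{d\mathbb Q^B_{y_*}}{d\mathbb Q^B_y}\Big)^\gamma=\exp\Big(\gamma Z-\frac{\gamma^2}2\langle Z\rangle\Big)\exp\Big(\frac{\gamma(\gamma-1)}2\langle Z\rangle\Big).
$$

The first factor has mean one under $\mathbb Q_y^B$, and $\langle Z\rangle\le4k^2K^2B$. Take expectations and logarithms, and divide by $\gamma-1$.

**Part (b).** Bound (4) follows from (a) by data processing.

Use $V_i$ and $\Gamma_i$ from Appendix C.2, and let $\bar A_i(u)=\int_0^u\|\Gamma_i\|_{\rm F}^2\ge A_i(u)$. Under $\mathbb P^*$ we have $dV_i=\Gamma_i\,dW$. The process

$$\big(2D^2-|V_i|^2\big)\,e^{\bar A_i/(2D^2)}$$

has drift $-|V_i|^2\|\Gamma_i\|_{\rm F}^2\,e^{\bar A_i/(2D^2)}/(2D^2)\le0$. It starts at a value of at most $2D^2$, and its first factor is at least $D^2$. Hence $\mathbb E_{\mathbb P^*}e^{A_i(U)/(2D^2)}\le2$, and

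$$
\mathbb P^*\big(A_i(U)\ge a\big)\le2e^{-a/(2D^2)}. \tag{15}
$$

Integrating (15) gives $\mathbb E_{\mathbb P^*}(A_i(U)-B)_+\le4D^2e^{-B/(2D^2)}$. Pointwise,

$$\sup_y|g_y^B-g_y|\le K\sum_i\mathbf 1\{A_i(u)\ge B\}\,|\nabla\hat y_i|.$$

By Minkowski's inequality, the square root of the left side of (5) is at most

$$K\sum_i\big(\mathbb E_{\mathbb P^*}(A_i(U)-B)_+\big)^{1/2}\le2\Lambda e^{-B/(4D^2)}\le\eta.$$

For (6), let $\mathcal G=\{\max_iA_i(U)<B\}$. On $\mathcal G$ the two guidance terms agree at all times. So the densities of $\mathbb Q_y^B$ and $\mathbb Q_y$ with respect to $\mathbb P$ agree there. For every event $E$,

$$
\mathbb P_y^*(E)-\mathbb Q_y^B(E)\le\mathbb P_y^*(E\cap\mathcal G)-\mathbb Q_y(E\cap\mathcal G)+\mathbb P_y^*(\mathcal G^c).
$$

Take the supremum over $E$ and average over $y$. Since $\mathbb E_y\mathbb P_y^*=\mathbb P^*$, the last term averages to $\mathbb P^*(\mathcal G^c)$. By (15), this is at most $2d_ye^{-B/(2D^2)}\le\eta$. ∎
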